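# The Price of Choosing the Kernel in Gini Distance Tests of Feature-Label Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best kernel for testing dependence between numerical features and a categorical label depends on the unknown distribution. This paper determines the cost of not knowing it, up to a factor $\sqrt{\log\log n}$. We consider all continuous radial kernels that are positive semidefinite in every dimension, so both the bandwidth and the shape are free. We construct a single test with the following property. If the Gini distance test with the best such kernel succeeds with $n$ samples, the new test succeeds with $O(n(\log n)^{1/4}(\log\log n)^{1/2})$ samples. The dimension and the feature distribution are arbitrary. The competing kernel need only have distance standard deviation at least $\mathrm{polylog}(n)/n$. No test can lower the exponent $1/4$, even for features that are uniform on a circle. When only a Gaussian bandwidth is unknown, or dependence is measured by Gini distance correlation, the cost is of exact order $\log\log n$. The main tool is a dimension-free theorem: under any distribution, only logarithmically many Gaussian bandwidths are statistically distinguishable.

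## 1 Introduction

Feature screening rests on deciding whether a numerical feature, or a group of features, carries information about a label. Gini distance covariance [2], distance covariance [3], and the maximum mean discrepancy (MMD) [4] do this by comparing distances within and between classes. Zhang et al. [1] extended the Gini statistics to distances induced by bounded, translation and rotation invariant kernels. Their error bounds apply to a kernel fixed in advance, and they list the choice of its bandwidth as an open problem.

The shape of the kernel is as unknown as its bandwidth. We therefore compare with an oracle that sees the distribution and picks both, and we ask how many more samples are needed without the oracle. Next, we review the work closest to this question.

### 1.1 Related Work

Distance and kernel statistics are equivalent [5], so the relevant results are mostly stated for kernel tests. They either learn a kernel or combine several tests.

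#### 1.1.1 Kernel Learning

Cortes et al. [6] combined finitely many kernels by maximizing centered alignment. Gretton et al. [7] maximized a signal-to-noise ratio on held-out data, and Liu et al. [8] extended this approach to deep kernels. The convergence rates given for these criteria are no better than $n^{-1/2}$, whereas detection is decided at alignments of order $1/n$. Kübler et al. [9] and Chatterjee and Bhattacharya [10] combined finite lists of kernels without data splitting and analyzed the tests asymptotically.

#### 1.1.2 Aggregation and Adaptive Testing

Aggregated tests [11]–[14] compete with a prescribed collection of kernels, at a cost logarithmic in its size or inverse prior weight. For bounded smooth densities in a fixed dimension, a grid of bandwidths attains the minimax rate up to an iterated logarithm [12], [13], [15]. The need for such a factor goes back to Spokoiny [16]. These results do not compare a test with the best of all radial kernels, distribution by distribution.

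Detecting a Gaussian mean in dimension $J$ requires a norm of order $J^{1/4}$ [17]. Wei et al. [18] showed that the radius for the monotone cone in $\mathbb R^n$ is $(\log n)^{1/4}$, and this is the closest antecedent of our exponent. Here the noise is a quadratic form, the geometry of the kernels depends on an unknown distribution, and centering destroys their monotonicity.

### 1.2 An Overview of the Proposed Approach

Every radial kernel is a mixture of Gaussian kernels. Our test learns the geometry of the Gaussian family from the features, fits a combination of its members by ridge regression, and evaluates the fit on fresh data. The contributions are as follows:

- *Geometry of bandwidths.* After centering and normalization, the Gaussian kernels have only $O(r^{-2}\log n)$ distinguishable members at resolution $r$, for every distribution (Theorem 3).
- *A test that competes with all radial kernels.* Its cost is $(\log n)^{1/4}(\log\log n)^{1/2}$ in general, and $\log\log n$ in the two restricted problems (Theorem 5 and Corollary 8).
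- *Lower bounds for all tests.* The costs $(\log n)^{1/4}$ and $\log\log n$ are unavoidable (Theorem 10). The iterated logarithm familiar from bandwidth selection therefore does not suffice for kernel selection.

The construction uses Dudley's chaining, median-of-means estimation [19], and the split-sample form of kernel statistics [20].

### 1.3 Outline of the Paper

Section 2 defines the kernel class and studies its geometry. Section 3 presents the test, its error bounds, and the lower bounds. Section 4 discusses computation, and Section 5 concludes. Technical proofs are in the appendices.

## 2 Gini Distance Covariance over Radial Kernels

In this section, we first represent radial distances as Gaussian mixtures. We then center them by pairing observations and count the distinguishable bandwidths.

Unless stated otherwise, $C$ and $c$ denote positive absolute constants. For kernels $h,h'$ evaluated at two independent copies of their argument, $\langle h,h'\rangle=\mathbb E hh'$ and $\|h\|^2=\mathbb Eh^2$. We abbreviate positive semidefinite as PSD.

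### 2.1 Radial Distances

Let $X\in\mathbb R^q$. Let $Y$ take $K\ge2$ values with probabilities $p_y\ge p_*>0$. Put $g_s(x,x')=e^{-s|x-x'|^2}$, and let $\mathcal D$ consist of the functions
$$d=\int(1-g_s)\,w(ds),\tag{1}$$
where $w$ is a measure on $(0,\infty)$ of total mass at most $1$.

Call $\kappa$ *radial* if it is a continuous function of $|x-x'|$ that is PSD in every dimension. We scale it so that its induced distance
$$d_\kappa(x,x')=\sqrt{\kappa(x,x)+\kappa(x',x')-2\kappa(x,x')}$$
is at most $1$. Gaussian, Laplace, Matérn, and inverse multiquadric kernels of every bandwidth are radial, as are their mixtures.

Schoenberg's theorem [21] states that a radial kernel is a mixture of the $g_s$, $s\ge0$. Hence $d_\kappa^2\in\mathcal D$. The binomial series gives $\sqrt{1-u}=\sum_{j\ge1}a_j(1-u^j)$ with $a_j>0$ and $\sum a_j=1$. Taking $u=1-d_\kappa^2$ shows that $d_\kappa\in\mathcal D$ as well. The choice $d=d_\kappa$ gives the statistics of [1], and $d=d_\kappa^2$ gives MMD statistics.

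Let $\phi$ be a feature map of $\int g_s\,w(ds)$ into a Hilbert space $\mathcal H$, and put $\delta_y=\mathbb E[\phi(X)\mid Y=y]-\mathbb E\phi(X)$. The Gini distance covariance and the distance covariance of [1] are
$$\mathrm{gCov}_d=\sum_yp_y|\delta_y|_{\mathcal H}^2,\qquad \mathrm{dCov}_d=\sum_yp_y^2|\delta_y|_{\mathcal H}^2\ge p_*\,\mathrm{gCov}_d.\tag{2}$$
The Gini distance correlation is $\mathrm{gCor}_d=\mathrm{gCov}_d/\Delta_d$, where $\Delta_d=\mathbb Ed(X,X')$.

The *distance standard deviation* $\mathrm{dSd}_d$ is the $L^2$ norm of the doubly centered version of $d$ [3]. It equals the Hilbert–Schmidt norm of the covariance operator of $\phi(X)$. That operator has trace $\Delta_d$, so $\mathrm{dSd}_d\le\Delta_d$.

### 2.2 Paired Kernels

For independent copies of $X$, write $Z=(X_1,X_2)$ and $Z'=(X_3,X_4)$, and define
$$H_s(Z,Z')=g_s(X_1,X_3)-g_s(X_1,X_4)-g_s(X_2,X_3)+g_s(X_2,X_4).$$
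Put $H_w=\int H_s\,w(ds)$ and $\nu(s)=\|H_s\|$. The kernel $H_w$ is PSD, with feature map $\phi(X_1)-\phi(X_2)$, and $|H_w|\le2$. Its four terms become orthogonal after double centering, so $\|H_w\|=2\,\mathrm{dSd}_d$.

**Lemma 1.** *Let $h,h'$ be bounded PSD kernels of iid arguments $U,U'$. Then $\langle h,h'\rangle\ge0$ and*
$$\mathbb E(\mathbb E[h|U])^2\le\|h\|\,\mathbb Eh,\qquad (\mathbb E[h|U])^2\le h(U,U)\,\mathbb Eh,\qquad \mathbb E(\mathbb E[h^2|U])^2\le\|h\|_\infty\|h\|^3.\tag{3}$$
*For $2m$ independent copies,*
$$\mathrm{Var}\Big[\frac1{m^2}\sum_{i,j\le m}h(U_i,U_j')\Big]\le\frac{2\|h\|\,\mathbb Eh}{m}+\frac{\|h\|^2}{m^2}.\tag{4}$$

*Proof.* The pointwise product $hh'$ is PSD, so its mean is nonnegative. Let $\mathsf H$ be the integral operator of $h$. The first inequality follows from $\langle1,\mathsf H^21\rangle\le\|\mathsf H\|_{\rm op}\langle1,\mathsf H1\rangle$. The second is the Cauchy–Schwarz inequality in feature space. The third follows from the first, applied to the pointwise square $h^2$. Hoeffding's decomposition and the first inequality give (4). ∎

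### 2.3 The Number of Distinguishable Bandwidths

Let $\mu(s)=\mathbb Eg_s(X,X')$. For fixed $s$, put $g=g_s/\mu(s)$ and write
$$g(x,x')=1+a(x)+a(x')+\tilde g(x,x'),$$
where $\mathbb Ea=0$ and $\tilde g$ is doubly centered. Set $v=\|\tilde g\|=\nu(s)/(2\mu(s))$. Apply the Cauchy–Schwarz inequality for the form $g$ to the functions $1$ and $a$. It gives $\|a\|^4\le v\|a\|^2$, that is,
$$\|a\|^2\le v.\tag{5}$$
The next lemma shows that one bandwidth controls all wider ones simultaneously.

**Lemma 2.** *For every distribution of $X$ and every $s>0$,*
$$\Big\|\sup_{0\le\gamma\le1}\frac{|H_{\gamma s}|}{\mu(s)^\gamma}\Big\|\le Cv.$$

The proof is given in Appendix A. For a floor $\tau\in(0,1/2]$, let $\bar\nu(s)=\max\{\nu(s),\tau\}$.

**Theorem 3.** *Let $0<r\le1$ and $0\le s_1<t_1\le s_2<t_2\le\dots\le s_k<t_k$. If $\|H_{s_i}-H_{t_i}\|\ge r\bar\nu(s_i)$ for all $i$, then $k\le Cr^{-2}\log(1/\tau)$.*

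*Proof.* We first partition $[0,\infty)$ into $O(\log(1/\tau))$ intervals $I$ such that
$$\Big\|\sup_{t\in I}|H_t|\Big\|\le C\inf_{s\in I}\bar\nu(s).\tag{6}$$
Since $\mu$ is log-convex, $\rho(s)=\mu(2s)/\mu(s)^2=\|g\|^2$ is nondecreasing. By (5),
$$v^2\le\rho=1+2\|a\|^2+v^2\le(1+v)^2.$$

Where $\rho(s)\ge4$, we have $v\ge\sqrt\rho/2$, hence $\nu(s)\ge\sqrt{\mu(2s)}$. Cut this range at the dyadic values of the monotone function $\sqrt{\mu(2s)}$, putting all values below $\tau$ in one class. Because $g_t$ is nonincreasing in $t$, the left side of (6) is at most $4\sup_I\sqrt{\mu(2s)}$. This gives (6).

Where $\rho(s)<4$, the Paley–Zygmund inequality gives $\Pr[g\ge1/2]\ge1/16$. Thus $\mu(\gamma s)=\mu(s)^\gamma\,\mathbb Eg^\gamma\ge\mu(s)^\gamma/32$ for $\gamma\le1$. By Lemma 2,
$$e(s):=\Big\|\sup_{t\le s}\frac{|H_t|}{\mu(t)}\Big\|\le\frac{C\nu(s)}{\mu(s)}\le 4C.$$
Both $e$ and $\mu$ are monotone and bounded. Cut this range at the dyadic values of both, again down to $\tau$. The left side of (6) is at most $\sup_I\mu\cdot\sup_Ie$. This is $O(\tau)$ if either function is in its lowest class. Otherwise it is at most $4\mu(s)e(s)=O(\nu(s))$ for every $s\in I$. Thus (6) holds in both ranges.

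For fixed arguments, $t\mapsto H_t$ is a linear combination of four exponentials. Its derivative vanishes identically or has at most three zeros. Its total variation on $I$ is therefore at most $8\sup_I|H_t|$, and so
$$\sum_{i:\,s_i,t_i\in I}\|H_{s_i}-H_{t_i}\|^2\le C\inf_I\bar\nu^2.$$
Each interval thus contains at most $Cr^{-2}$ of the pairs. Each boundary between intervals separates at most one pair. ∎

## 3 Dependence Tests

We first identify the performance of a known kernel. We then construct a test that needs no kernel, compare it with tuned tests, and prove lower bounds.

### 3.1 Estimation with a Known Kernel

Given $n$ iid observations with class sizes $n_y\ge2$, the estimator of [1] is
$$\mathrm{gCov}_d^n=\hat\Delta-\sum_y\frac{n_y}n\hat\Delta_y.$$
Here $\hat\Delta$ and $\hat\Delta_y$ average $d$ over distinct pairs of the whole sample and of class $y$. For $K=2$, it is a positive multiple of the unbiased squared MMD. The next theorem, proved in Appendix B, shows that its detection threshold is of order $\mathrm{dSd}_d/n$.

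**Theorem 4.** *Let $d\in\mathcal D$ and $\alpha\in(0,1)$. There are constants $C=C(p_*,\alpha)$ and $c_*=c_*(p_*)>0$ with the following properties.*

*(a) For $n\ge C$, with probability at least $1-\alpha$,*
$$\tfrac14\mathrm{gCov}_d-C\,\mathrm{dSd}_d/n\le\mathrm{gCov}_d^n\le C(\mathrm{gCov}_d+\mathrm{dSd}_d/n).$$

*(b) If $n\ge1/c_*$, $\mathrm{dSd}_d\ge1/n$, and $\mathrm{gCov}_d\le c_*\mathrm{dSd}_d/n$, then $\Pr[\mathrm{gCov}_d^n<0]\ge c_*$.*

### 3.2 Error Bounds Uniform over the Kernel

The following is the main result.

**Theorem 5.** *There is an absolute constant $C$ for which the following holds. Let $0<\alpha\le1/2$, $N=n/\log(1/\alpha)\ge C$, and $r_N=(\log N)^{18}/N^2$. There is a test, depending only on $n$ and $\alpha$, whose Type I error is at most $\alpha$ whenever $X$ and $Y$ are independent. Its Type II error is at most $\alpha$ under each of the following conditions.*

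*(a) For some $d\in\mathcal D$,*
$$\mathrm{dCov}_d\ge C\Big[\frac{(\log N)^{1/4}(\log\log N)^{1/2}}{N}\,\mathrm{dSd}_d+r_N\Big].$$

*(b) For some $d=1-g_s$,*
$$\mathrm{dCov}_d\ge C\Big[\frac{\log\log N}{N}\,\mathrm{dSd}_d+r_N\Big].$$

*(c) For some $d\in\mathcal D$,*
$$\mathrm{dCov}_d\ge C\Big[\frac{\log\log N}{N}\,\Delta_d+r_N\Big].$$

*By (2), $\mathrm{dCov}_d$ may be replaced by $p_*\mathrm{gCov}_d$ throughout.*

The test is a vote among independent *trials*, each using $16m$ observations. Put
$$L=\log m,\qquad\ell=\lceil2\log_2L\rceil,\qquad\tau=L^{16}/m,\qquad\lambda=L^{1/4}\ell^{1/2}.$$
We assume that $m$ exceeds a large absolute constant. All $o(1)$ terms refer to $m\to\infty$ and are uniform over distributions.

A trial draws an independent uniform sign $\xi_y$ for each class. It converts two observations into $Z=(X_1,X_2)$ and $\epsilon=(\xi_{Y_1}-\xi_{Y_2})/2$. The resulting pairs are divided into four *blocks*, each consisting of $(Z_i,\epsilon_i)_{i\le m}$ and $(Z_j',\epsilon_j')_{j\le m}$. On a block, define
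$$T(h)=\frac1m\sum_{i,j}\epsilon_i\epsilon_j'h(Z_i,Z_j'),\qquad\langle h,h'\rangle_m=\frac1{m^2}\sum_{i,j}(hh')(Z_i,Z_j').$$
Let $\theta(h)=\mathbb E[\epsilon\epsilon'h(Z,Z')\mid\xi]$. Given $\xi$, we have $\mathbb ET(h)=m\theta(h)$. If $h$ is PSD, so is $\epsilon\epsilon'h$, and (4) gives
$$\mathrm{Var}\,T(h)\le2m\theta(h)\|h\|+\|h\|^2.\tag{7}$$

A trial has four steps.

1. *Grid.* Let $\mathcal S$ be the set of $s>0$ such that $g_s(x,x')\in\{1/m,\dots,(m-1)/m\}$ for two feature vectors $x,x'$ of block 1. Then $|\mathcal S|\le8m^3$.

2. *Geometry.* Split block 2 into $\lfloor L^2\rfloor$ disjoint smaller blocks, with $\lfloor m/L^2\rfloor$ in place of $m$. For $s,t\in\mathcal S$, let $\hat\Gamma_{st}$ be the median of their empirical inner products of $H_s$ and $H_t$. Discard every $s$ with $\hat\Gamma_{ss}<4\tau^2$. For the rest, put
$$u_s=H_s/\hat\Gamma_{ss}^{1/2},\qquad \hat G_{st}=\hat\Gamma_{st}/(\hat\Gamma_{ss}\hat\Gamma_{tt})^{1/2}.$$

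3. *Tree.* For $i=1,\dots,\ell$, form a partition $\mathcal P_i$ by scanning the remaining $s$ in increasing order. Start a new cell wherever a cell of $\mathcal P_{i-1}$ starts. Also start one whenever $2-2\hat G_{st}>4^{-i-1}$, where $t$ is the first element of the current cell. Let $\mathcal N$ be the set of first elements of the cells of $\mathcal P_\ell$, and let $M=|\mathcal N|$. Define symmetric matrices indexed by $\mathcal N$ through
$$b^\top Bb=\frac1\ell\sum_{i=1}^\ell\sum_{I\in\mathcal P_i}b(I)^2,\qquad b(I)=\sum_{s\in I\cap\mathcal N}b_s,\qquad W=(\hat G+B)^{-1}.$$
Set $W=0$ if $\hat G+B$ is not positive definite.

4. *Decision.* Let $\mathbf T=(T(u_s))_{s\in\mathcal N}$ and $G_m=(\langle u_s,u_t\rangle_m)_{s,t\in\mathcal N}$ be computed on block 3. Let $\mathbf T'$ and $G_m'$ be their counterparts on block 4. Put
$$Q=\mathbf T^\top W\mathbf T',\qquad V^2=\mathrm{tr}(WG_mWG_m').$$
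For a constant $A$, the trial rejects if any of the following holds, the first two on block 3:

   - (R1) $T(h)>AL(\|h\|_m+1/m)$ for some $h=H_s-\gamma H_t$ with $s,t\ge0$ and $0\le\gamma\le m$;
   - (R2) $T(u_s)>A\log(2M)\|u_s\|_m$ for some $s\in\mathcal N$;
   - (R3) $|Q|>AV$.

If $\mathcal N$ is empty, only (R1) is used. The next two lemmas are proved in Appendix C. Write $G=(\langle u_s,u_t\rangle)_{s,t\in\mathcal N}$.

**Lemma 6.** *With probability $1-o(1)$, Steps 1–3 have the following properties.*

*(i) $\|u_s\|=1+O(L^{-6})$ and $\|u_s\|_\infty\le1/\tau$. For $s\in I\in\mathcal P_i$, $\|u_s-u_{\min I}\|\le(1+o(1))2^{-i-1}$. Moreover $|\mathcal P_i|\le CL4^i$, so $M\le CL^5$.*

*(ii) Every $s>0$ with $\nu(s)\ge4\tau$ has a point $\pi(s)\in\mathcal N$ such that $\|H_s-\nu(s)u_{\pi(s)}\|\le CL^{-2}\nu(s)$.*

*(iii) $\frac12(G+B)\preceq W^{-1}\preceq2(G+B)$, $\ W\preceq2\ell\,\mathrm{Id}$, and $\mathrm{tr}[(WG)^2]\le C\lambda^4$.*

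**Lemma 7.** *Fix $\xi$ and blocks 1 and 2. Suppose that Lemma 6(i) holds and that $m\theta(u_s)\le L$ for all $s\in\mathcal N$. With $\Sigma=\mathbb E\mathbf T\mathbf T^\top$, every $b\in\mathbb R^{\mathcal N}$ satisfies*
$$\big[\mathbb E(b^\top\mathbf T)^4\big]^{1/2}\le C\,b^\top(\Sigma+G+L^{-3}\mathrm{Id})b.$$

*Proof of Theorem 5.* We analyze one trial and then take the vote.

**Type I error.** Under independence, condition on $\xi$ and all features. The $\epsilon$'s are then iid, symmetric, and bounded by $1$. Compare their moment generating functions with that of a standard normal variable, first for the $\epsilon_i$ and then for the $\epsilon'_j$. This gives $\mathbb Ee^{xT(h)}\le(1-x^2\|h\|_m^2)^{-1/2}$ for $0\le x<1/\|h\|_m$. Hence
$$\Pr[T(h)>u\|h\|_m]\le2e^{-u/2}.\tag{8}$$

Each $g_s(x,x')$ is monotone in $s$ with values in $[0,1]$. The family in (R1) therefore has a subfamily of size at most $m^C$ that approximates every member within $m^{-2}$ at all $(Z_i,Z_j')$. Such an approximation changes $T$ by at most $1/m$. Thus (8) and a union bound control (R1), and also (R2).

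For (R3), the conditional second moment matrices of $\mathbf T$ and $\mathbf T'$ are at most $G_m$ and $G'_m$. Hence $\mathbb EQ^2\le V^2$. The trial therefore rejects with a probability that tends to $0$ as $A\to\infty$, uniformly in $m$ and the distribution.

**Type II error.** We show that the trial rejects with probability at least an absolute constant $c_0$ that does not depend on $A$.

Both $\mathrm{dCov}_d$ and $\Delta_d$ are linear in $w$, and $w$ has mass at most $1$. So if (c) holds, it holds for some $d=1-g_s$. Since $\mathrm{dSd}_d\le\Delta_d$, (c) implies (b).

Assume (a) or (b). We have $\theta(H_w)=|\sum_y\xi_yp_y\delta_y|_{\mathcal H}^2$. Over $\xi$, this has mean $\mathrm{dCov}_d$ and second moment at most $3\,\mathrm{dCov}_d^2$. It is therefore at least $\mathrm{dCov}_d/2$ with probability at least $1/12$. Condition on such a $\xi$, and on blocks 1 and 2 satisfying Lemma 6. We shall take $m$ of order $N$, so
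$$z:=m\theta(H_w)\ge\begin{cases}C_1(\lambda\|H_w\|+L^2\tau)&\text{under (a)},\\ C_1(\ell\|H_w\|+L^2\tau)&\text{under (b)}.\end{cases}\tag{9}$$
Here $C_1\ge1$ can be made as large as needed by increasing the constant in the theorem.

Let $h_s=\nu(s)u_{\pi(s)}$ if $\nu(s)\ge4\tau$, and $h_s=0$ otherwise. Then
$$h:=\int h_s\,w(ds)=\sum_{t\in\mathcal N}b_tu_t,\qquad b\ge0.$$
If $\pi(s)$ and $\pi(t)$ lie in the same cell of $\mathcal P_1$, Lemma 6 gives $\langle H_s,H_t\rangle\ge\nu(s)\nu(t)/2$. All other inner products are nonnegative by Lemma 1. As the partitions are nested and $b\ge0$,
$$b^\top Bb\le\sum_{I\in\mathcal P_1}b(I)^2\le2\|H_w\|^2.\tag{10}$$
In particular $\sum_tb_t\le C\sqrt L\|H_w\|$, and therefore
$$\int\|H_s-h_s\|\,w(ds)\le CL^{-3/2}\|H_w\|+4\tau,\qquad\|h\|\le2\|H_w\|+4\tau.\tag{11}$$

*Case 1: $m\theta(h)\le z/2$.* The kernels $H_w$ and $h$ are PSD, with norms $o(z)$. By (7), $T(H_w-h)\ge z/4$ with probability $1-o(1)$. By (9), (11), and Markov's inequality, with probability at least $1/2$,
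$$\int(\|H_s-h_s\|_m+1/m)\,w(ds)\le CL^{-3/2}z.$$
Each $H_s-h_s$ belongs to the family in (R1). If (R1) failed, integration over $s$ would give $T(H_w-h)\le CAL^{-1/2}z<z/4$. Hence the trial rejects with probability at least $1/2-o(1)$.

*Case 2: $m\theta(u_s)\ge C_1\ell/2$ for some $s\in\mathcal N$.* By (7), $T(u_s)\ge C_1\ell/4$ with probability $1-o(1)$. Also $\|u_s\|_m\le2$ with probability at least $3/4-o(1)$. Since $\log(2M)\le C\ell$, these events imply (R2) when $C_1$ is large.

Under (b), $h$ is either $0$ or $\nu(s)u_{\pi(s)}$, so Cases 1 and 2 are exhaustive.

*Case 3: condition (a) holds and neither previous case applies.* Let $\mathbf z=\mathbb E\mathbf T$, so that $b^\top\mathbf z>z/2$. By Lemma 6(iii) and (9)–(11),
$$b^\top W^{-1}b\le2(\|h\|^2+b^\top Bb)\le C\Big(\frac z{C_1\lambda}\Big)^2.$$
The Cauchy–Schwarz inequality yields
$$\mathbb EQ=\mathbf z^\top W\mathbf z\ge\frac{(b^\top\mathbf z)^2}{b^\top W^{-1}b}\ge cC_1^2\lambda^2.\tag{12}$$

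The variance of $Q$ may be much larger than under independence, so we bound its kurtosis. Put $\Sigma'=\Sigma+G+L^{-3}\mathrm{Id}$ and write $W\Sigma'W=\sum_jf_jf_j^\top$. Apply Lemma 7 to $\mathbf T'$ given $\mathbf T$, then Minkowski's inequality, then Lemma 7 to $\mathbf T$:
$$(\mathbb EQ^4)^{1/2}\le C\Big\|\sum_j(f_j^\top\mathbf T)^2\Big\|_2\le C\sum_jf_j^\top\Sigma'f_j=C\,\mathrm{tr}[(W\Sigma')^2].$$
Since $\mathbb EQ^2=\mathrm{tr}[(W\Sigma)^2]$, Lemma 6 gives
$$\mathrm{tr}[(W\Sigma')^2]\le3\big(\mathbb EQ^2+C\lambda^4+4\ell^2ML^{-6}\big).$$
By (12), the right side is at most $C\,\mathbb EQ^2$. The Paley–Zygmund inequality now gives $\Pr[|Q|\ge\mathbb EQ/2]\ge c_1$ for an absolute $c_1>0$.

Finally, $\mathbb EV^2=\mathrm{tr}[(WG)^2]\le C\lambda^4$. So $V=O(\lambda^2)$ with probability at least $1-c_1/2$. By (12), (R3) holds with probability at least $c_1/2$ when $C_1$ is large.

**The vote.** The three cases determine $c_0$. Choose $A$ so that a trial rejects under independence with probability at most $c_0/4$. Then choose $C_1$ and the lower bound on $m$. Run $R=\lceil8c_0^{-2}\log(1/\alpha)\rceil$ trials on disjoint data, with $m=\lfloor n/(16R)\rfloor$. Reject if at least $c_0R/2$ trials reject. Hoeffding's inequality bounds both errors by $\alpha$. ∎

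### 3.3 Connections to Tests with a Tuned Kernel

Theorems 4 and 5 compare the new test with the actual power of a tuned test on each distribution.

**Corollary 8.** *Fix $\alpha\in(0,1/2]$, and let $n$ be large in terms of $p_*$ and $\alpha$. Let $d\in\mathcal D$ be chosen with full knowledge of the distribution, subject to $\mathrm{dSd}_d\ge(\log n)^{18}/n$. Suppose that some test that rejects only when $\mathrm{gCov}_d^n\ge0$ has Type II error below $c_*$. Then the test of Theorem 5 has both errors at most $\alpha$ with*
$$C(p_*,\alpha)\;n\,(\log n)^{1/4}(\log\log n)^{1/2}$$
*observations.*

*Proof.* Theorem 4(b) forces $\mathrm{gCov}_d>c_*\mathrm{dSd}_d/n\ge c_*(\log n)^{18}/n^2$. These two bounds give condition (a) of Theorem 5 at the stated sample size. ∎

For one fixed kernel and $t<1/2$, Corollary 6 of [1] bounds both errors by $\exp(-cn^{1-2t})$ at separation $n^{-t}$. Theorem 5 gives a smaller bound for all radial kernels at once.

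**Corollary 9.** *Fix $t\in(0,1)$ and $p_*$. For large $n$, independence can be tested against $\sup_{d\in\mathcal D}\mathrm{gCov}_d\ge n^{-t}$ with both errors at most $\exp(-cp_*n^{1-t}/\log\log n)$.*

*Proof.* Use condition (c), the bound $\Delta_d\le1$, and $N=C'n^t(\log\log n)/p_*$ with $C'$ large. ∎

### 3.4 Lower Bounds

The costs in Theorem 5 arise even when the distribution of $X$ is known and $r_N$ is negligible.

**Theorem 10.** *Let $\alpha<1/2$. There is $c=c(\alpha)>0$ such that, for all large $n$, no test has both errors at most $\alpha$ in any of the problems below. Each has two equiprobable classes and one known distribution of $X$. Its alternative consists of the laws for which some $d$ with $\mathrm{dSd}_d\ge cn^{-1/2}$ satisfies the stated condition.*

*(a) $X\in\mathbb R$, $d=d_\kappa$ with $\kappa$ radial, and $\mathrm{gCov}_d\ge c(\log n)^{1/4}\mathrm{dSd}_d/n$.*

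*(b) $X$ is uniform on the unit circle, $d\in\mathcal D$, and $\mathrm{gCov}_d\ge c(\log n)^{1/4}\mathrm{dSd}_d/n$.*

*(c) $X\in\mathbb R$, $d=1-g_s$, and $\mathrm{gCor}_d\ge c(\log\log n)/n$. The same holds with $d=\sqrt{1-g_s}$, the default distance of [1].*

*Proof.* We use the second moment method, as in [16], [17]. Let $Y=\pm1$ and $\eta(x)=\mathbb E[Y|X=x]$, with $\mathbb E\eta=0$. Then $\mathrm{gCov}_d=|\mathbb E\eta(X)\phi(X)|_{\mathcal H}^2$.

Put a prior on $\eta$, and let $\eta'$ be an independent draw. The likelihood ratio $\Lambda$ of the mixture to the null law $\eta=0$ satisfies
$$\mathbb E_0\Lambda^2=\mathbb E(1+\langle\eta,\eta'\rangle)^n\le\mathbb Ee^{n\langle\eta,\eta'\rangle}.$$
The two errors sum to at least $1-\frac12(\mathbb E_0\Lambda^2-1)^{1/2}$. It therefore suffices to bring $\mathbb E_0\Lambda^2$ close to $1$.

Let $J=\lfloor\frac12\log_2n\rfloor$. Take $k$ disjoint groups of $\lfloor J/k\rfloor$ indices in $\{1,\dots,J\}$, and form $S$ by drawing one index uniformly from each. For $a>0$ and an independent copy $S'$,
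$$\mathbb Ee^{a|S\cap S'|}\le\exp(2e^ak^2/J).\tag{13}$$

*Parts (a) and (c).* Let $\pi_j=2^{-j}$. Give mass $\pi_j/2$ to each of the points $\pm R^j$, $1\le j\le J$, and say that they have index $j$. Give the remaining mass to $0$, with index $0$. Set
$$\eta(\pm R^j)=\pm\sqrt{a/(n\pi_j)}\ \mathbf 1\{j\in S\},\qquad\eta(0)=0.$$
For $a\le\sqrt n$ we have $|\eta|\le1$, and $n\langle\eta,\eta'\rangle=a|S\cap S'|$.

Put $s_j=R^{1-2j}$. As $R\to\infty$, $1-g_{s_j}$ tends to the function $d_j$ that is $1$ on distinct points whose larger index is at least $j$, and $0$ otherwise. There are finitely many points and sets $S$, so it suffices to compute in this limit. For $j\in S$,
$$\mathrm{gCov}_{d_j}=\sum_{i\in S,\,i\ge j}\frac{a\pi_i}{2n}\ge\frac{a\pi_j}{2n},\qquad\frac{\pi_j}2\le\mathrm{dSd}_{d_j}\le\Delta_{d_j}\le4\pi_j.$$
The lower bound on $\mathrm{dSd}_{d_j}$ holds because $\mathbf 1_{\{R^j\}}-\mathbf 1_{\{-R^j\}}$ is an eigenfunction of the centered kernel, with eigenvalue $\pi_j/2$. Taking $k=1$ and $a=\frac12\log J$ in (13) proves (c), since $\sqrt{d_j}=d_j$.

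For (a), take $a=1$ and $k=\lfloor\varepsilon\sqrt J\rfloor$, with $\varepsilon=\varepsilon(\alpha)$ small. Let $d=\sum_jw_jd_j$, where $w_j=\mathbf 1\{j\in S\}\pi_J/(2\pi_j)$. These weights sum to at most $1$, and $\mathrm{gCov}_d\ge k\pi_J/(4n)$.

The paired kernel of $d_j$ vanishes unless both $Z$ and $Z'$ contain a point of index at least $j$. That event has probability at most $16\pi_j^2$. Consequently,
$$4\,\mathrm{dSd}_d^2\le64\sum_{i,j\in S}w_iw_j\pi_{\max(i,j)}^2=16\pi_J^2\sum_{i,j\in S}2^{-|i-j|}\le48k\pi_J^2.$$
Thus $n\,\mathrm{gCov}_d/\mathrm{dSd}_d\ge\sqrt k/14$. Lemma 1 gives $\mathrm{dSd}_d\ge\pi_J/4$. Finally, with $F_j=\sum_{i\le j}w_i$, the function $d$ is the limit of $d_\kappa$ for the radial kernel $\kappa=\frac12\sum_j(F_j^2-F_{j-1}^2)g_{s_j}$.

*Part (b).* Let $U$ be the angle of $X$. Then $g_s=\sum_{l\in\mathbb Z}\beta_s(l)e^{il(U-U')}$, where $\beta_s$ is the law of the difference of two independent Poisson variables with mean $s$. The local limit theorem gives $\beta_s(0)\le Cs^{-1/2}$, and $\beta_s(l)\ge cs^{-1/2}$ for $s\ge1$ and $|l|\le2\sqrt s$.

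Keep $k=\lfloor\varepsilon\sqrt J\rfloor$, draw independent signs $\zeta_l$, and set
$$\eta=n^{-1/2}\sum_{j\in S}2^{-j/4}\sum_{2^j\le l<2^{j+1}}\zeta_l\sqrt2\cos(lU).$$
Then $|\eta|\le Cn^{-1/8}$. The inequality $\cosh x\le e^{x^2/2}$ gives $\mathbb Ee^{n\langle\eta,\eta'\rangle}\le\mathbb Ee^{|S\cap S'|/2}$, so (13) applies.

Give $s=4^j$ the weight $2^{(j-J)/2}/4$ for each $j\in S$. The weights sum to at most $1$, and $\mathrm{gCov}_d\ge c\,2^{-J/2}k/n$. We have $\langle g_{4^i},g_{4^j}\rangle=\beta_{4^i+4^j}(0)\le C2^{-\max(i,j)}$. Together with the lower bound on $\beta_s$, this gives
$$c\,2^{-J}\le\mathrm{dSd}_d^2\le C\,2^{-J}k.$$
Again $n\,\mathrm{gCov}_d/\mathrm{dSd}_d\ge c\sqrt k$. ∎

*Remark (the shape of the kernel matters).* In part (b), take $S=\{1,\dots,J\}$. The mixture then has $n\,\mathrm{gCov}/\mathrm{dSd}\ge c\sqrt{\log n}$, whereas this ratio is bounded for every single Gaussian. To see this, let $l_0$ be the largest $l$ with $\beta_s(l)\ge\beta_s(1)/2$. Since $\beta_s$ is symmetric and log-concave,
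$$n\,\mathrm{gCov}_{1-g_s}\le C\sum_{l\ge1}\beta_s(l)l^{-1/2}\le C\beta_s(1)\sqrt{l_0}\le C\,\mathrm{dSd}_{1-g_s}.$$

*Remark (some restriction on the kernels is necessary).* Suppose that kernels PSD only on $\mathbb R$ were admitted. Let $X$ be uniform on $[0,2\pi]$ and $\eta(x)=\cos lx$. Then $d=(1-\cos l(x-x'))/2$ has $\mathrm{gCov}_d=1/8$. For $l$ uniform on $\{1,\dots,k\}$, $\mathbb E_0\Lambda^2\le1+(3/2)^n/k$. Letting $k\to\infty$ shows that no finite sample size suffices.

## 4 An Algorithmic View

Rule (R3) learns a kernel and then tests it. The vector $\hat b=W\mathbf T$ is, up to scaling and estimation of the Gram matrix, a ridge regression of the label products $\epsilon_i\epsilon_j'$ on the normalized Gaussian kernels. The statistic $Q$ evaluates $\sum_s\hat b_su_s$ on fresh data. By (10), the penalty $B$ is of the order of the squared norm for every nonnegative mixture. It also reduces the effective dimension to $O(L\ell^2)$, whose fourth root is the cost in Theorem 5(a).

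Rule (R2) detects dependence concentrated at one bandwidth. Rule (R1) detects dependence that is lost when the bandwidths are discretized.

The search in (R1) can be restricted to the finite subfamily used in the Type I analysis, which changes only constants in Case 1. The test then takes a number of real operations polynomial in $n$ and linear in $q$. The features enter only through their pairwise distances, and the upper bounds hold unchanged in a separable Hilbert space.

## 5 Conclusions

One test competes with every radial kernel in any dimension, without assumptions on the feature distribution. The cost of not knowing the kernel is $(\log n)^{1/4+o(1)}$. It falls to $\Theta(\log\log n)$ for a Gaussian bandwidth alone, or for separation in Gini distance correlation.

The results have several limitations:

- A factor $\sqrt{\log\log n}$ remains between Theorem 5(a) and Theorem 10(a).
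- The remainder $(\log N)^{18}/N^2$ and the constants are not optimized. We make no claim about performance at small sample sizes.
- The lower bounds concern fixed error levels and class proportions. The optimal dependence on $\alpha$ and $p_*$ is not determined.

## Appendix A: Proof of Lemma 2

Write $g_{ij}=g(X_i,X_j)$ and $a_i=a(X_i)$. The quantity to be bounded is
$$E=\Big\|\sup_{0\le\gamma\le1}|D_\gamma|\Big\|,\qquad D_\gamma=g_{13}^\gamma-g_{14}^\gamma-g_{23}^\gamma+g_{24}^\gamma.$$
It is finite because $g$ is bounded. Put
$$P=|a_1|+|a_2|,\qquad P'=|a_3|+|a_4|,\qquad R=\sum_{i\le2<j}|\tilde g(X_i,X_j)|.$$
By independence and (5), $\|PP'\|\le4v$. Also $\|R\|\le4v$. Since $u^\gamma\le1+u$,
$$|D_\gamma|\le8+2P+2P'+R.\tag{14}$$

If $P,P'>1/8$, (14) gives $|D_\gamma|\le C(PP'+R)$.

Suppose that $P,P'\le1/8$. If $R\ge1/4$, (14) gives the same bound. Otherwise all four $g_{ij}$ lie in $[1/2,3/2]$, where the first two derivatives of $u^\gamma$ are uniformly bounded. Replacing $g_{ij}$ by $1+a_i+a_j$ then changes $D_\gamma$ by at most $CR$. The resulting mixed second difference is at most $C|a_1-a_2||a_3-a_4|\le CPP'$.

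By symmetry, it remains to treat $P>1/8\ge P'$. For $i=1,2$ we bound $|g_{i3}^\gamma-g_{i4}^\gamma|$.

- Suppose that $\max(g_{i3},g_{i4})\ge1/16$. For $u\ge u'>0$ we have $u^\gamma-u'^\gamma\le u^{\gamma-1}(u-u')$. The difference is therefore at most $16(P'+R)\le C(PP'+R)$.
- Suppose that both values are below $1/16$ and $a_i\ge-3/4$. Then $1+a_i+a_3\ge1/8$, so $R\ge1/16$. The difference is at most $1\le16R$.
- Otherwise both values are below $1/16$, and $X_i$ belongs to $O=\{a<-3/4\}$.

For $x\in O$ we have $\mathbb Eg(x,X')<1/4$, so the median $\omega(x)$ of $g(x,X')$ lies in $(0,1/2]$. Partition $O$ into the sets
$$O_r=\{x\in O:\ \omega(x)^{2^{-r}}\in(1/4,1/2]\},\qquad r=0,1,\dots.$$
For $u\in(0,1]$ and $b\in(1/4,1/2]$, we have $\sup_{p\ge0}|u^p-b^p|\le8|u-b|$. This is immediate if $|u-b|\ge1/8$. Otherwise it follows from $py^{p-1}\le8$ on $[1/8,5/8]$.

Define $f(x,x')=|g(x,x')^{2^{-r}}-\omega(x)^{2^{-r}}|$ for $x\in O_r$, and $f=0$ for $x\notin O$. In the third case above, the difference is at most $8f(X_i,X_3)+8f(X_i,X_4)$. Combining all cases,
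$$E\le C(v+\|f\|).\tag{15}$$

Let $\mathsf G_r$ be the integral operator of the PSD kernel $g^{2^{-r}}$. Let $\Pi$ be the centering projection, and let $\Pi_r$ be multiplication by $\mathbf 1_{O_r}$. The mean squared deviation from a median is at most twice the variance. Therefore
$$\|f\|^2\le2\sum_r\|\Pi_r\mathsf G_r\Pi\|_{\rm HS}^2\le2\sum_r\|\Pi_r\mathsf G_r\Pi_r\|_{\rm HS}\,\|\Pi\mathsf G_r\Pi\|_{\rm HS}.$$
The second step is the Cauchy–Schwarz inequality for $\mathsf G_r^{1/2}\Pi_r\mathsf G_r^{1/2}$ and $\mathsf G_r^{1/2}\Pi\mathsf G_r^{1/2}$.

The last factor equals $\|D_{2^{-r}}\|/2\le E/2$. On $O\times O$ we have $g\le|\tilde g|$, and always $g^\gamma\le1+\gamma g$. Hence $\|\Pi_r\mathsf G_r\Pi_r\|_{\rm HS}\le\Pr(O_r)+2^{-r}v$. By (5), $\Pr(O)\le2v$, so $\|f\|^2\le4vE$. Now (15) gives $E\le C(v+\sqrt{vE})$, which implies $E=O(v)$. ∎

## Appendix B: Proof of Theorem 4

We use a special case of the moment inequalities in [22] and include its short proof.

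**Lemma 11.** *Let $U_1,\dots,U_n$ be iid, let $h$ be bounded and symmetric with $\mathbb E[h|U]=0$, and let $|b_{ij}|\le1/n$. Then*
$$\Big\|\sum_{i\ne j}b_{ij}h(U_i,U_j)\Big\|_4\le C(\|h\|+[h]_n),\qquad[h]_n=n^{-1/4}\big\|\mathbb E[h^2|U]\big\|_2^{1/2}+n^{-1/2}\|h\|_4.$$
*The functional $[\,\cdot\,]_n$ is a norm. For PSD $h$,*
$$[h]_n\le(\|h\|_\infty\|h\|^3/n)^{1/4}+(\|h\|_\infty\|h\|/n)^{1/2}.$$

*Proof.* Expand the fourth power. A term has mean zero unless each index in it occurs at least twice. Terms with four distinct indices are four-cycles or two disjoint double edges. Terms with three are two adjacent double edges or a triangle with one edge doubled. By the Cauchy–Schwarz inequality, the absolute products with four, three, and two indices have means at most $\|h\|^4$, $\mathbb E(\mathbb E[h^2|U])^2$, and $\mathbb Eh^4$, respectively. This proves the first bound. The functional $[\,\cdot\,]_n$ is a sum of mixed Lebesgue norms, and the last bound follows from (3). ∎

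*Proof of Theorem 4.* Constants here may depend on $p_*$. Write $\Gamma=\mathrm{gCov}_d$ and $v=\mathrm{dSd}_d$. Condition on labels with $n_y\ge np_y/2$ for all $y$, an event whose probability tends to $1$. Then
$$\mathrm{gCov}_d^n=\sum_{i\ne j}b_{ij}\langle\phi(X_i),\phi(X_j)\rangle_{\mathcal H},\qquad b_{ij}=\frac{\mathbf 1\{Y_i=Y_j\}}{n(n_{Y_i}-1)}-\frac1{n(n-1)}.$$
Every $|b_{ij}|$ is of exact order $n^{-2}$, and $\sum_{j\ne i}b_{ij}=0$. We may therefore replace $\phi(X_i)$ by $\delta_{Y_i}+\zeta_i$, where $\zeta_i=\phi(X_i)-\mathbb E[\phi(X_i)|Y_i]$. This splits the statistic as $S_0+S_1+S_2$, according to the degree in $\zeta$.

With $\bar\delta=n^{-1}\sum_i\delta_{Y_i}$,
$$S_0=\frac1{n-1}\sum_yn_y|\delta_y-\bar\delta|_{\mathcal H}^2\in[\Gamma/2,\ C\Gamma].$$
The covariance operator of $\zeta$ is that of $\phi(X)$ minus a PSD operator of trace $\Gamma$. Hence the PSD kernel $h=\langle\zeta,\zeta'\rangle_{\mathcal H}$ satisfies $v-\Gamma\le\|h\|\le v$, and $|h|\le4$. Each class covariance has operator norm at most $v/p_*$. It follows that $\mathbb ES_1^2\le C\Gamma v/n$, and that $\mathbb ES_2^2$ is of exact order $\|h\|^2/n^2$. Chebyshev's inequality and the arithmetic-geometric mean inequality give (a).

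Under the assumptions of (b), $\|h\|\ge v/2$. The proof of Lemma 11 applies conditionally on the labels, because conditioning increases each absolute moment used there by at most $p_*^{-4}$. Since $v\ge1/n$, it gives $\|S_2\|_4\le Cv/n$.

Hölder's inequality then gives $\mathbb E|S_2|\ge cv/n$. As $\mathbb ES_2=0$, the Paley–Zygmund inequality for the negative part yields $\Pr[S_2\le-c'v/n]\ge c'$. On the other hand, $\|S_0+S_1\|_2\le C\sqrt{c_*}\,v/n$. Taking $c_*$ small proves (b). ∎

## Appendix C: Proofs of Lemmas 6 and 7

*Proof of Lemma 6.* The product $H_sH_t$ is PSD. Its mean is at most $\nu(s)\nu(t)$, and its norm is at most $2\min\{\nu(s),\nu(t)\}$. By (4), on a block of size $m'\ge1/\tau$,
$$\mathrm{Var}\langle H_s,H_t\rangle_{m'}\le\frac{8\,\bar\nu(s)^2\bar\nu(t)^2}{m'\tau}.\tag{16}$$

*The grid.* The map $t\mapsto H_t$ is continuous in $L^2$. Put $t_0=0$, and let $t_{i+1}$ be the least $t>t_i$ with $\|H_t-H_{t_i}\|=L^{-2}\bar\nu(t_i)$, as long as one exists. By Theorem 3, this sequence stops after at most $CL^5$ steps.

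By (16), the bound $\|H_{t_{i+1}}-H_{t_i}\|_m\ge L^{-2}\tau/2$ fails on block 1 with probability at most $CL^{-8}$. With probability $1-o(1)$, it holds for all $i$. Then on each $[t_i,t_{i+1}]$ some value $g_t(x,x')$ drops by at least $2/m$, so this interval meets $\mathcal S$. Hence every $s$ with $\nu(s)\ge4\tau$ has a point $t\in\mathcal S$ with
$$\|H_s-H_t\|\le CL^{-2}\nu(s).\tag{17}$$
For $s$ beyond the last $t_i$, use the last interval. If there is no interval, then $\nu<\tau$ everywhere and there is nothing to prove.

*The geometry.* By (16), each small block estimates $\langle H_s,H_t\rangle$ within $L^{-6}\bar\nu(s)\bar\nu(t)$ with probability at least $3/4$. The median fails to do so with probability at most $e^{-cL^2}$. There are at most $64m^6$ pairs in $\mathcal S$, so all medians are this accurate with probability $1-o(1)$.

On this event, every retained $s$ has $\nu(s)\ge\tau$, and every $s\in\mathcal S$ with $\nu(s)\ge3\tau$ is retained. Moreover $|\hat G_{st}-\langle u_s,u_t\rangle|\le2L^{-6}$. Since $4^{-\ell}$ is of order $L^{-4}$, the norm bounds in (i) follow. Together with (17), they give (ii). Taking $\pi(s)$ to be the first best approximant makes $\pi$ measurable.

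If the threshold in Step 3 starts a new cell at $s$ after a cell beginning at $t$, then $\|H_s-H_t\|\ge c2^{-i}\bar\nu(t)$. These pairs do not overlap. By Theorem 3, level $i$ adds at most $CL4^i$ cells to those of level $i-1$. Summation completes (i).

*The ridge matrix.* The finest partition gives $B\succeq\mathrm{Id}/\ell$. Also $\|\hat G-G\|_{\rm op}\le2ML^{-6}\le1/(2\ell)$. These imply the matrix inequalities in (iii).

For $I\in\mathcal P_1$, let $y_I=u_{\min I}$. For $I\in\mathcal P_i$ with $i>1$, let $y_I=u_{\min I}-u_{\min I^+}$, where $I^+$ is its parent cell. By telescoping and (i),
$$\sum_{s\in\mathcal N}b_su_s=\sum_i\sum_{I\in\mathcal P_i}b(I)y_I,\qquad\sum_i\sum_{I\in\mathcal P_i}\|y_I\|^2\le CL\ell.$$
Let $F$ be the matrix of the map $b\mapsto(b(I))_{i,I}$, and let $\Omega$ be the Gram matrix of the $y_I$. Then $B=F^\top F/\ell$ and $G=F^\top\Omega F$. Since $F(F^\top F)^{-1}F^\top$ is an orthogonal projection,
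$$\mathrm{tr}(B^{-1}G)\le\ell\,\mathrm{tr}\,\Omega\le CL\ell^2=C\lambda^4.$$
Finally, $W\preceq2B^{-1}$ and $W^{1/2}GW^{1/2}\preceq2\,\mathrm{Id}$. Hence $\mathrm{tr}[(WG)^2]\le4\,\mathrm{tr}(B^{-1}G)$. ∎

*Proof of Lemma 7.* Let $U=(Z,\epsilon)$, and take the Hoeffding decomposition
$$\epsilon\epsilon'\sum_sb_su_s(Z,Z')=f_0+f_1(U)+f_1(U')+f_2(U,U').$$
Then
$$b^\top\mathbf T=mf_0+\Big[\sum_if_1(U_i)+\sum_jf_1(U_j')\Big]+\frac1m\sum_{i,j}f_2(U_i,U_j').$$
The three terms are orthogonal, so the $L^2$ norm of each is at most $(b^\top\Sigma b)^{1/2}$. The first term is constant. We also have $\sum_s|b_s|\le CL^{5/2}|b|$.

By the second inequality in (3),
$$\big|\mathbb E[\epsilon\epsilon'u_s\mid U]\big|\le\Big(\frac{L}{m\tau}\Big)^{1/2}=L^{-15/2}.$$
Thus $\|f_1\|_\infty\le CL^{-5}|b|$. A sum of independent centered variables has $L^4$ norm at most a constant times its $L^2$ norm plus the bound on a summand. The second term therefore has $L^4$ norm at most $C[(b^\top\Sigma b)^{1/2}+L^{-5}|b|]$.

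The kernel $f_2$ is a linear combination, with coefficients $b_s$, of the doubly centered kernels $\epsilon\epsilon'u_s$. These are PSD, have norm at most $2$, and are bounded by $4/\tau$. By Lemma 11 and the triangle inequality,
$$[f_2]_{2m}\le C(m\tau)^{-1/4}\sum_s|b_s|\le CL^{-3/2}|b|.$$
Since $\|f_2\|^2\le b^\top Gb$, the third term has $L^4$ norm at most $C[(b^\top Gb)^{1/2}+L^{-3/2}|b|]$. Adding the three bounds completes the proof. ∎
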